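\documentclass[11pt,letterpaper,oneside,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Rs}{R^\star}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Tempered Optimism for Dual Ambulance Dispatch]
{Tempered Optimism for Dual Ambulance Dispatch:\\ A Golden-Ratio Regret Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A second ambulance insures against a wrong choice of the first route. The IDEAL
policy of Lin, Long, and Nguyen routes it by optimism over a Burg-divergence ball
of travel-time scenarios. We ask how the resulting worst-case regret compares
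with that of the best second route. The optimistic route can leave almost all of
the regret when another route removes almost all of it. We repair this by
shrinking the ball until the optimistic gap falls to a prescribed fraction of its
value. The route obtained is optimal up to a factor that depends only on the
original radius $\rho$, and that tends to $\varphi^2\approx2.618$ as $\rho\to0$,
where $\varphi$ is the golden ratio. At no radius can a rule that returns the
shortest path of some scenario guarantee less than $\varphi^2$. When $j$
ambulances are already assigned, the sharp limiting factor is
$(j+2+\sqrt{j^2+4})/2$, and the optimal order is $\Theta(j+\rho)$. Finally, we
give a local method that needs only shortest-path computations and scalar
searches. It takes logarithmically many iterations and has a global guarantee
whenever the optimal regret is a small fraction of the gap that triggered the
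dispatch.
\end{abstract}

\maketitle

\section{Introduction}

A dispatcher who sends two ambulances to one cardiac arrest pays for both and
benefits from whichever arrives first. The second route should therefore cover
the traffic conditions in which the first route is a poor choice.

Lin, Long, and Nguyen~\cite{LLN} address this decision with a policy called
IDEAL. They model edge travel times as quadratic forms in a common metric, which
ranges over a Burg-divergence ball. IDEAL finds the scenario in which the primary
path falls furthest behind the shortest path. If this \emph{optimistic time gap}
exceeds a threshold, a second ambulance takes the shortest path of that scenario.
Their Theorem~1 shows that this choice maximizes the best-case time saving. Their
experiments, however, measure \emph{regret}, the delay of the first arrival
relative to the best candidate path in hindsight.

These criteria differ, since a path can offer a large saving in one extreme
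scenario and be useless elsewhere. We therefore ask: does optimism choose a second
path whose worst-case regret is close to the smallest possible? If it does not,
in which scenario should the second ambulance be routed?

\subsection{Motivating Example}\label{sec:example}
Suppose that travel times on city streets and on expressways are multiplied by
$x_1$ and $x_2$, where $\sum_{i=1}^2(x_i-1-\log x_i)\le\log(9/8)$. There are three
routes. The primary route takes $600x_1$ seconds, a bypass takes $1100x_2$
seconds, and a mixed route takes $510x_1+95x_2$ seconds.

The bypass can save more than 66 seconds, while the mixed route always saves less
than 60. IDEAL therefore chooses the bypass. But the bypass helps only when
$x_1/x_2$ is near its largest possible value, and it leaves a worst-case regret
above 57 seconds. The mixed route leaves less than 12 seconds.
Appendix~\ref{app:model} verifies these figures.

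\subsection{Tempered Optimism for Selective Dual Dispatch}
The example suggests routing in a scenario that lies well inside the region where
the second ambulance matters. This region depends on the unknown best second
path. We show that a suitable scenario can nevertheless be found by IDEAL's own
computation, run at a smaller radius.

\noindent\textbf{Contributions and technical innovations.}
\begin{enumerate}[leftmargin=7mm]
\item \textit{A dimension-free regret guarantee.} Full optimism has no finite
approximation factor (Proposition~\ref{prop:fail}). Shrinking the radius until the
gap is divided by an explicit number $C_1(\rho)$ gives a
$C_1(\rho)$-approximation (Theorem~\ref{thm:dual}). This number is independent of
the network and the embedding dimension, and tends to $\varphi^2$ as $\rho\to0$.
An extension routes one more ambulance when $j$ are already assigned
(Theorem~\ref{thm:fleet}).

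\item \textit{Matching lower bounds.} Among rules that return the shortest path of
some scenario, our factors are asymptotically exact as $\rho\to0$, as
$\rho\to\infty$, and as $j\to\infty$. They have the optimal order for all $j$ and
$\rho$ (Theorem~\ref{thm:lower}).

\item \textit{A global guarantee for a local method.} Computing the optimistic gap
is a nonconvex problem. We modify the difference-of-convex algorithm (DCA)
of~\cite{LLN} so that it can start from any scenario with a gap $\hat\delta>0$.
If the optimal regret is at most $\hat\delta/(4C_1(\rho))$, it returns a
$2C_1(\rho)$-approximation, however far $\hat\delta$ is from the true gap. The
factor approaches $C_1(\rho)$ as the relative optimal regret and the stopping
tolerance decrease (Theorem~\ref{thm:local}).
\end{enumerate}

\subsection{Related Work}
For min-max regret with a single solution, Kasperski and Zieli\'nski~\cite{KZ}
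proved that optimizing in the midpoint scenario is a $2$-approximation under
interval uncertainty. Conde~\cite{Conde} extended the argument to symmetry points
of other uncertainty sets. These are the closest earlier results, and the
reflection argument that ends our proofs comes from them. With a second solution,
the set whose center is needed is no longer given, and locating it is our main
difficulty. Chassein and Goerigk~\cite{CG} showed that even evaluating the regret
of one path is NP-hard under ellipsoidal uncertainty.

Min-max-min optimization prepares several solutions and uses the best one in each
scenario~\cite{BK}. Kurtz~\cite{Kurtz} gave approximation guarantees for its
worst-case cost, which depend on the problem dimension. Crema~\cite{Crema} studied
the regret version. Adding the optimum of the worst scenario, as IDEAL does, is
also the greedy step used for regret-minimizing sets in databases~\cite{NSLLX}.
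We know of no earlier dimension-free multiplicative guarantee for the regret left
by one additional solution.

The symmetry of points in convex sets is studied in~\cite{BF,HPS}. Our local method
uses weighted analytic centers, an idea from the method of centers~\cite{Huard,
Renegar}. Our chord inequality for the Burg divergence is an estimate of
self-concordance type~\cite{NN}, which we prove directly.

\section{A Regret Benchmark for Dual Dispatch}\label{sec:model}

\subsection{Optimistic Time Gap and Residual Regret}
We use the model of~\cite{LLN} for one fixed call. Each edge $e$ has an embedding
$\phi[e]\in\mathbb R^d$, and $\Z$ is the finite set of paths from a depot to the
incident. Under a metric $X\succ0$, the time of path $z$ and the shortest time are
\[
\ell_z(X)=\langle G(z),X\rangle,\qquad h(X)=\min_{z\in\Z}\ell_z(X),
\qquad\text{where } G(z)=\sum_{e\in z}\phi[e]\phi[e]^\top .
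\]
The nominal metric is $I$, and $T=\sum_e\|\phi[e]\|_2^2$ is the total nominal time
of all edges. The Burg divergence and its compact convex sublevel sets are
\[
D(X)=\tr X-\log\det X-d,\qquad \X_r=\{X\succ0:D(X)\le r\}.
\]
The scenario set is $\X_\rho$ for a given $\rho>0$. We call the concave function
$q=\rho-D$ the \emph{slack}.

Suppose that $j\ge1$ ambulances are assigned to paths $z_1,\dots,z_j$. Dual
dispatch is the case $j=1$, with an arbitrary primary path $z_1$. Write
\[
\ell_i=\ell_{z_i},\qquad F_i=\ell_i-h,\qquad F=\min_{i\le j}F_i,\qquad
\delta(r)=\max_{X\in\X_r}F(X).
\]
The optimistic time gap is $\delta=\delta(\rho)$. IDEAL selects a shortest path
under a maximizer of $F$ on $\X_\rho$.

\begin{definition}[Residual regret]
The residual regret of an additional path $z$ is
\[
R(z)=\max_{X\in\X_\rho}\min\{F(X),\ \ell_z(X)-h(X)\}.
\]
We write $\Rs=\min_{z\in\Z}R(z)$, and $\ell_\star$ for the time of a fixed
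minimizing path.
\end{definition}

Every path has $R(z)\le\delta$. Our proofs use the optimal path only through
$\ell_\star\ge h$ and the implication
\begin{equation}\label{eq:key}
X\in\X_\rho,\quad F(X)>\Rs\quad\Longrightarrow\quad\ell_\star(X)\le h(X)+\Rs .
\end{equation}

\begin{proposition}[Failure of full optimism]\label{prop:fail}
For every $\rho>0$ and $\eta\in(0,1)$, there is an instance with $j=1$, $d=2$,
three paths, and a nominally shortest primary path, in which $\delta>0$,
$\Rs\le\eta\delta$, and IDEAL's unique choice $z$ has $R(z)\ge(1-3\eta)\delta$.
\end{proposition}

Using a fixed smaller radius, such as $\rho/2$, does not help. For any given
$r<\rho$, the instance can be chosen so that the primary path is the unique
shortest path throughout $\X_r$.

\subsection{The Approximation Factor}
Let $\kappa(x)=x-1-\log x$. For $t\ge0$, let $M(t)\ge1$ solve $\kappa(M(t))=t$.
Thus $M(\rho)$ is the largest factor by which a scenario can slow an edge,
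$M(0)=1$, and $M(t)\sim t$ as $t\to\infty$. Define $C_j(\rho)$ as the solution
$C>j$ of
\begin{equation}\label{eq:C}
C=B+M(\rho B),\qquad\text{where } B=\frac{C}{C-j}.
\end{equation}

\begin{lemma}[Size of the factor]\label{lem:factor}
Equation~\eqref{eq:C} has a unique solution $C>j$. With
$\Phi_j=(j+2+\sqrt{j^2+4})/2$,
\[
\Phi_j\le C_j(\rho)\le j+1+M(\rho),\qquad\lim_{\rho\downarrow0}C_j(\rho)=\Phi_j .
\]
\end{lemma}

The first values are $\Phi_1=\varphi^2$ and $\Phi_2=2+\sqrt2$. At $j=0$ the formula
gives the classical midpoint factor $2$. Numerically, $C_1(\rho)\le3$ for
$\rho\le0.06$, and $C_1(\rho)\le4$ for $\rho\le0.5$.

\section{Secondary Path Selection by Tempered Optimism}\label{sec:tempered}

\subsection{Tempered Policy: Algorithmic Form and Guarantee}
Let $j=1$. We keep IDEAL's rule for deciding whether to send a second ambulance,
and change only its route.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
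\underline{\textbf{Tempered policy}}

\textbf{Inputs:} primary path $z_1$, radius $\rho$, and fraction
$\alpha=1/C_1(\rho)$.
\begin{enumerate}[leftmargin=7mm]
\item \textbf{Gap computation.} Compute $\delta=\delta(\rho)$.
\item \textbf{Tempering.} Find the least $r\ge0$ with $\delta(r)\ge\alpha\delta$.
\item \textbf{Routing.} Return the path that IDEAL selects at radius $r$.
\end{enumerate}
\end{minipage}}
\medskip

The next theorem covers every fraction $\alpha$ and allows an error $\xi$ in the gap
computations.

\begin{theorem}[Guarantee for dual dispatch]\label{thm:dual}
Let $j=1$, $r\in[0,\rho]$, $\alpha\in(0,1)$, and $\xi\ge0$. Let $X_1\in\X_\rho$ and
$Y\in\X_r$ satisfy $F(X_1)\ge\delta(\rho)-\xi$ and $F(Y)\ge\delta(r)-\xi$. Suppose
that $F(Y)=\alpha F(X_1)$, or that $r=0$ and $F(Y)\ge\alpha F(X_1)$. Then every
shortest path $z$ under $Y$ satisfies
\[
R(z)\le\max\Bigl\{\frac1\alpha,\ \frac1{1-\alpha}+M\Bigl(\frac{\rho}{1-\alpha}\Bigr)\Bigr\}\,(\Rs+\xi).
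\]
In particular, the tempered policy returns a path with $R(z)\le C_1(\rho)\Rs$.
\end{theorem}

For small radii, the policy thus keeps about $1/\varphi^2\approx38\%$ of the
optimistic gap. The tempering step can be carried out by bisection, because
\begin{equation}\label{eq:holder}
0\le\delta(r')-\delta(r)\le T\sqrt{2M(\rho)(r'-r)}\qquad(0\le r\le r'\le\rho).
\end{equation}
Reaching the fraction $\alpha$ to within $\eta$ takes
$O(\log(2+(1+\rho)T/(\eta\delta)))$ gap computations.

\begin{remark}[Ellipsoidal uncertainty]\label{rem:ellipsoid}
The proof does not use the network structure. For any finite set of solutions
whose costs are affine on an ellipsoid, the displayed bound of
Theorem~\ref{thm:dual} holds with $M\equiv1$. The factor is then $\varphi^2$ for
ellipsoids of every size.
\end{remark}

\subsection{Beyond Two Ambulances}
When $j>1$, the scenario must expose every assigned path, each on its own scale.
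Algorithm~\ref{alg:fleet} chooses the least divergent such scenario. Its
maximizations are feasible because $\theta\le\delta$. Its minimization is feasible
because each $F_i$ is positively homogeneous. All optima are attained by
compactness.

\begin{algorithm}[ht]
\caption{Tempered optimism for one additional ambulance}\label{alg:fleet}
\begin{algorithmic}[1]
\State Set $C\gets C_j(\rho)$ and $z\gets z_1$.
\While{$R(z)>0$}
\State Set $\theta\gets R(z)/C$ and
$\Delta_i\gets\max\{F_i(X):X\in\X_\rho,\ F(X)\ge\theta\}$ for $i\le j$.
\State Choose $Y\in\argmin\{D(X):X\succ0,\ F_i(X)\ge\Delta_i/C\text{ for all }i\le j\}$.
\State Compute a shortest path $z'$ under $Y$.
\State \textbf{if} $R(z')>\theta$ \textbf{then return} the better of $z$ and $z'$;
\textbf{else} set $z\gets z'$.
\EndWhile
\State \textbf{return} $z$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantee for any number of ambulances]\label{thm:fleet}
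Algorithm~\ref{alg:fleet} terminates and returns a path with
$R(z)\le C_j(\rho)\Rs$. If $\Rs>0$, it takes at most $1+\log_C(\delta/\Rs)$ rounds.
\end{theorem}

\subsection{Lower Bounds for Scenario-Based Routing}
Call a path \emph{supported} if it is shortest under some metric $X\succ0$, inside
or outside $\X_\rho$. IDEAL, its DCA implementation, and all rules in this paper
obtain their new routes as supported paths.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $j\ge1$ and $\rho>0$. In each of the following cases, there is an instance in
which every supported path satisfies $R(z)>c\Rs$:
\begin{enumerate}[label=(\roman*),leftmargin=9mm]
\item $0<c<\Phi_j$ and $d\ge j+1$;
\item $0<c<M(\rho)-1$ and $d$ is sufficiently large.
\end{enumerate}
Moreover, one of the assigned paths is nominally shortest.
\end{theorem}

The best factor for scenario-based routing therefore lies between
$\max\{\Phi_j,M(\rho)-1\}$ and $C_j(\rho)$. By Lemma~\ref{lem:factor}, it is
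$\Theta(j+\rho)$. The ratio of the two bounds tends to one when $\rho\to0$ or
$\rho\to\infty$ with $j$ fixed, and when $j\to\infty$ with $\rho$ fixed.

\section{Secondary Path Computation by Centered DCA}\label{sec:local}

The rules of Section~\ref{sec:tempered}, like the exact IDEAL policy, solve
nonconvex subproblems. In practice, \cite{LLN} runs DCA, obtains a scenario
$\hat X\in\X_\rho$, and dispatches when $\hat\delta=F(\hat X)$ exceeds the
threshold. This section takes $j=1$ and assumes only such a scenario, with
$\hat\delta>0$.

\subsection{Centered Iteration}
Let $C=C_1(\rho)$, and let $a_z=\ell_1-\ell_z$ be the advantage of path $z$. If
$a_z$ is positive somewhere on $\X_\rho$, define the \emph{center} of $z$ as the
maximizer in
\begin{equation}\label{eq:center}
\Pi(z)=\max_{X\in\X_\rho}a_z(X)\bigl(q(X)/\rho\bigr)^{C-1}.
\end{equation}
Ordinary DCA maximizes $a_z$ alone and so moves to the boundary of the ball.

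\begin{lemma}[Analytical form of the center]\label{lem:center}
Let $H=G(z_1)-G(z)$ and $Y(t)=(I-tH)^{-1}$. The center of $z$ is $Y(t)$, where $t$
is the unique root of the decreasing function $q(Y(t))/t-(C-1)a_z(Y(t))$ on the
interval $\{t>0:Y(t)\in\X_\rho\}$.
\end{lemma}

An iteration of Algorithm~\ref{alg:local} thus needs one eigendecomposition, one
scalar search, and one shortest-path computation, as in~\cite{LLN}. Our analysis
treats the scalar root as exact.

\begin{algorithm}[ht]
\caption{Centered DCA}\label{alg:local}
\begin{algorithmic}[1]
\Require $\hat X\in\X_\rho$ with $\hat\delta=F(\hat X)>0$, and a tolerance
$\eta\in(0,1/4]$.
\State Compute a shortest path $z$ under $\hat X$.
\Loop
\State Compute the center $Y$ of $z$, and a shortest path $z'$ under $Y$.
\State \textbf{if} $a_{z'}(Y)\le(1+\eta)a_z(Y)$ \textbf{then return} $z'$;
\textbf{else} set $z\gets z'$.
\EndLoop
\end{algorithmic}
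\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}[Global guarantee for centered DCA]\label{thm:local}
Algorithm~\ref{alg:local} stops after $O\bigl((C/\eta)\log(2+T/\hat\delta)\bigr)$
iterations. If $\Rs\le\hat\delta/(4C)$, its output satisfies
\[
R(z')\le C\Bigl(1+4\max\Bigl\{\eta,\frac{C\Rs}{\hat\delta}\Bigr\}\Bigr)\Rs\le2C\Rs .
\]
On every instance, $R(z')\le4C(\delta/\hat\delta)\Rs$.
\end{theorem}

The first regret bound does not involve $\delta$. The reason is~\eqref{eq:key}:
wherever $F$ exceeds $\Rs$, it lies within $\Rs$ of one linear function. The
existence of a good second path thus limits the nonconvexity that the algorithm
can meet.

\section{Conclusions}
Optimism alone can choose a nearly useless second route. Optimism tempered by a
fixed fraction of the gap is near-optimal on every network, and the golden ratio
gives the sharp factor for small radii. A centered DCA retains a guarantee of the
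same order without global optimization whenever a sufficiently good second route
exists.

Three questions remain open. We have not determined the exact factor at a fixed
positive radius. Our lower bounds do not cover methods that construct unsupported
paths. Finally, we take the assigned paths as given, as IDEAL does, and do not
optimize all routes jointly.

\appendix

\section{Technical Proofs for Section~\ref{sec:model}}\label{app:model}

We begin with two facts used in all our constructions.

\emph{Realizing linear forms.} Gaps, regrets, and shortest paths are unchanged when
a common linear form is added to all path times. Hence any finite list of linear
forms $\langle H_k,X\rangle$ may serve as the path times. To realize them, take
internally disjoint paths of $d$ edges each. Give path $k$ the columns of
$(H_k+\lambda I)^{1/2}$ as embeddings, for one large $\lambda$.

\emph{The leading block.} For $d\ge2$, put
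\[
w=\tfrac12(X_{11}+X_{22}),\qquad u=\tfrac12(X_{11}-X_{22}),\qquad b=X_{12},\qquad
\beta=\sqrt{1-e^{-\rho}} .
\]
Fischer's determinant inequality gives
$D(X)\ge2\kappa(w)-\log\bigl(1-(u^2+b^2)/w^2\bigr)$, with equality if $d=2$.
Therefore, on $\X_\rho$,
\begin{equation}\label{eq:cone}
u^2+b^2\le\beta^2w^2,\qquad\text{and $w\to1$ uniformly as $u/w\to\beta$.}
\end{equation}

\begin{proof}[Verification of the example in Section~\ref{sec:example}]
Here $\beta=1/3$, so $x_1\le2x_2$. Also $x_1<1.6$, since $\kappa(1.6)>\log(9/8)$.
At the scenario $(4/3,2/3)$, the bypass saves $200/3$ seconds. For $k>0$, the
inequality $\kappa(kx)\ge0$ reads $(1-k)x\le\kappa(x)-\log k$. Taking $k=7/10$ for
$x_1$ and $k=79/60$ for $x_2$ bounds the saving of the mixed route:
\[
90x_1-95x_2\le300\log\bigl(\tfrac98\cdot\tfrac{600}{553}\bigr)<60 .
\]
At the feasible scenario $(3/2,9/11)$, the primary route and the bypass both take
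900 seconds, and the mixed route takes less than 843. Finally, the bypass beats the
mixed route by at most $510x_1-1005x_2\le7.5x_1<12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Define the linear form $\chi_\gamma=w-(\beta w-u)/\gamma$. It is nonnegative exactly
when $u/w\ge\beta-\gamma$. By~\eqref{eq:cone}, we may choose $\gamma\in(0,\beta)$ so
small that $w<1+\eta$ at all such points of $\X_\rho$. Let the three path times be
\[
\ell_1=0,\qquad\ell_2=-(1+\eta)\chi_{\eta\gamma},\qquad\ell_3=-\chi_\gamma .
\]
On $\X_\rho$ we have $\chi_{\eta\gamma}\le\chi_\gamma\le w$. Both forms are negative
at $I$, so path 1 is nominally shortest. At $(w,u,b)=(1,\beta,0)$, path 2 saves
$1+\eta$, while path 3 saves less than $1+\eta$ everywhere. So IDEAL selects
path 2, and $1+\eta\le\delta\le(1+\eta)^2$.

Since $F\le(1+\eta)\max\{\chi_\gamma,0\}$, path 3 has residual regret at most
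$\eta(1+\eta)\le\eta\delta$. At $(w,u,b)=(1,\beta-\eta\gamma,0)$, path 2 saves nothing
and path 3 saves $1-\eta$. So path 2 has residual regret at least
$1-\eta\ge(1-3\eta)\delta$. If also $\gamma<\beta-\sqrt{1-e^{-r}}$, both forms are
negative on $\X_r$, which proves the comment after the proposition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
The derivative of $\kappa(x)/x$ is $(\log x)/x^2\ge0$ on $[1,\infty)$. Hence
\begin{equation}\label{eq:scale}
M(\lambda t)\le\lambda M(t)\qquad(\lambda\ge1,\ t\ge0).
\end{equation}
The right-hand side of~\eqref{eq:C} is continuous, decreasing in $C$, increasing in
$\rho\ge0$, and unbounded as $C\downarrow j$. So the solution exists, is unique, and
is continuous and increasing in $\rho$. At $\rho=0$ the equation becomes
$C^2-(j+2)C+j=0$, whose root above $j$ is $\Phi_j$. At $C=j+1+M(\rho)$,
inequality~\eqref{eq:scale} bounds the right-hand side by $B(1+M(\rho))=C$, which
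gives the upper bound.
\end{proof}

\section{Technical Proofs for Section~\ref{sec:tempered}}

\subsection{A Chord Inequality}
For fixed $Y$ and $N>1$, the \emph{reflection} of $X$ is
$X^{[N]}=(NY-X)/(N-1)$. Every affine function $f$ satisfies
\begin{equation}\label{eq:affine}
(N-1)f(X^{[N]})=Nf(Y)-f(X).
\end{equation}

\begin{lemma}[Chords of the Burg ball]\label{lem:chord}
Let $X,Y\in\X_\rho$ with $\sigma=q(Y)>0$, and put
\[
p=1+\frac{\langle\nabla q(Y),X-Y\rangle}{\sigma},\qquad
L=\max\{1,\lambda_{\max}(Y^{-1}X)\}.
\]
Then the following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=9mm]
\item $p\ge0$ and $L\le M(\rho p)$.
\item For $v\ge0$,
$\displaystyle(1+v)\,q\Bigl(\frac{Y+vX}{1+v}\Bigr)\ge\sigma\Bigl(1+\frac{pv}{1+Lv}\Bigr)$.
\item If $N>1$ and $N\ge p+L$, then $X^{[N]}\in\X_\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $1+x_1,\dots,1+x_d$ be the eigenvalues of $Y^{-1/2}XY^{-1/2}$, so that
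$-1<x_k\le L-1$. Take $t\le1$ with $1+(L-1)t>0$. Then $1+ty>0$ for all
$y\in(-1,L-1]$, so $Z_t=Y+t(X-Y)$ is positive definite. Expanding the determinant
gives
\[
q(Z_t)=\sigma(1-t+tp)-E(t),\qquad
E(t)=\sum_k\kappa(1+tx_k)=t^2\sum_k\int_0^1\frac{s\,x_k^2}{1+tsx_k}\,ds .
\]
Since $q(X)\ge0$, we have $\sigma p\ge E(1)\ge\kappa(L)$. As $\sigma\le\rho$, this
proves (i).

The ratio $(1+y)/(1+ty)$ is nondecreasing on $(-1,L-1]$. Comparing integrands
therefore gives $E(t)\le t^2L\,E(1)/(1+(L-1)t)$. Using $E(1)\le\sigma p$, we obtain
\[
q(Z_t)\ge\sigma(1-t)\Bigl(1+\frac{pt}{1+(L-1)t}\Bigr).
\]
The choice $t=v/(1+v)$ proves (ii). For (iii), note that $N>L$, because $p=0$ forces
$L=1$. So $t=-1/(N-1)$ is admissible, and the last factor equals $1-p/(N-L)\ge0$.
\end{proof}

\subsection{Proofs of the Upper Bounds}
Theorems~\ref{thm:dual} and~\ref{thm:fleet} follow from one statement.

\begin{proposition}[Tempered scenarios]\label{prop:main}
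Let $0<\alpha<1/j$, $B=1/(1-j\alpha)$, $C=\max\{1/\alpha,\,B+M(\rho B)\}$, and
$\theta,\xi\ge0$. Let $X_1,\dots,X_j\in\X_\rho$, $\Delta_i=F_i(X_i)$, and $Y\succ0$.
Assume that
\begin{enumerate}[label=(\alph*),leftmargin=9mm]
\item either $j=1$, or $F(X_i)>\Rs$ for all $i$;
\item $F_i(X)\le\Delta_i+\xi$ for all $i$ and all $X\in\X_\rho$ with $F(X)\ge\theta$;
\item $F_i(Y)\ge\alpha\Delta_i$ for all $i$;
\item if $W\succ0$ has $F_i(W)>\alpha\Delta_i+\xi$ for all $i$, then $D(W)\ge D(Y)$.
\end{enumerate}
Then every shortest path $z$ under $Y$ satisfies
$R(z)\le\max\{\theta,\,C(\Rs+\xi)\}$.
\end{proposition}

\begin{proof}
Suppose otherwise. Then there are $\epsilon>\Rs+\xi$ and $X\in\X_\rho$ with
\[
\min\{F(X),\ \ell_z(X)-h(X)\}>\max\{\theta,C\epsilon\}.
\]
Choose $\xi'\in(\xi,\epsilon-\Rs)$, and define the affine functions
$g=\ell_\star+\xi'$ and $f_i=\ell_i-g$. Everywhere we have $g>h+\xi$, and hence
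$F_i>f_i+\xi$. By~\eqref{eq:key},
\begin{equation}\label{eq:near}
g<h+\epsilon\quad\text{and}\quad f_i>F_i-\epsilon\qquad
\text{at all points of $\X_\rho$ where $F>\Rs$.}
\end{equation}
Applying these facts and (b) at $X$ gives
\begin{equation}\label{eq:atX}
(C-1)\epsilon<f_i(X)<\Delta_i,\qquad\ell_z(X)-g(X)>(C-1)\epsilon .
\end{equation}
Condition (b) also gives $\Delta_i>C\epsilon-\xi$, so
\begin{equation}\label{eq:level}
\alpha\Delta_i\ge\Delta_i/C>\epsilon-\xi>\Rs .
\end{equation}
In particular, $F(X_i)>\Rs$ holds when $j=1$ as well. Write $m=M(\rho B)$.

\emph{Step 1: $Y$ has positive slack.} Since $1/B+j\alpha=1$, the matrix
$U=X/B+\alpha\sum_kX_k$ lies in $\X_\rho$. By~\eqref{eq:near},
$f_i(X_i)>\Delta_i-\epsilon$ and $f_i(X_k)>-\epsilon$ for all $k$.
With~\eqref{eq:atX} and $j\alpha=(B-1)/B$, this gives
\begin{equation}\label{eq:U}
f_i(U)>\alpha\Delta_i+\frac{(C-B)\epsilon}{B}\ge\alpha\Delta_i+\frac{m\epsilon}{B}.
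\end{equation}
Moving $U$ slightly toward $I$ keeps $f_i>\alpha\Delta_i$ for all $i$ and makes
$D<\rho$. So (d) yields $\sigma=q(Y)>0$. By (c) and~\eqref{eq:level}, $F(Y)>\Rs$.
Hence~\eqref{eq:near} applies at $Y$, and
\[
g(Y)-h(Y)=\nu\epsilon\qquad\text{for some }\nu\in(0,1).
\]

\emph{Step 2: a reflection of $X$ lies in the ball.} Let $p$ and $L$ be as in
Lemma~\ref{lem:chord}. Put $v=\nu/m$ and
\[
W=\frac{Y+BvU}{1+Bv}
=\frac{1+v}{1+Bv}\cdot\frac{Y+vX}{1+v}+\frac{\alpha Bv}{1+Bv}\sum_kX_k .
\]
By (c), $f_i(Y)\ge\alpha\Delta_i-\nu\epsilon$. With~\eqref{eq:U}, the first expression
gives $f_i(W)>\alpha\Delta_i$ for all $i$. So $q(W)\le\sigma$ by (d). The second
expression is a convex combination, and $q(X_k)\ge0$. Concavity of $q$ and
Lemma~\ref{lem:chord}(ii) now give
\[
\sigma(1+Bv)\ge(1+Bv)\,q(W)\ge\sigma\Bigl(1+\frac{pv}{1+Lv}\Bigr).
\]
Thus $p\le B(1+Lv)$. Lemma~\ref{lem:chord}(i) and~\eqref{eq:scale} then give
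$L\le m(1+Lv)$. Multiplying by $v$ shows that $Lv\le\nu(1+Lv)$, that is,
$1+Lv\le1/(1-\nu)$. Setting $N=C/(1-\nu)$, we conclude that
\[
p+L\le(B+m)(1+Lv)\le N .
\]
By Lemma~\ref{lem:chord}(iii), $X'=X^{[N]}$ lies in $\X_\rho$.

\emph{Step 3: the reflection contradicts~\eqref{eq:near}.} By~\eqref{eq:atX},
$\ell_i(X)-\ell_z(X)<\Delta_i-(C-1)\epsilon$. Apply~\eqref{eq:affine} to
$\ell_i-\ell_z$, which is at most $F_i$ and equals $F_i$ at $Y$. Using (c),
$C\alpha\ge1$, and~\eqref{eq:level},
\[
(N-1)F_i(X')>N\alpha\Delta_i-\Delta_i+(C-1)\epsilon
\ge(N-C)\alpha\Delta_i+(C-1)\epsilon>(N-1)\Rs .
\]
So $F(X')>\Rs$. Now apply~\eqref{eq:affine} to $g-\ell_z$. Since $N\nu=N-C$,
\[
(N-1)\bigl(g(X')-h(X')\bigr)\ge N\nu\epsilon+\ell_z(X)-g(X)
>(N\nu+C-1)\epsilon=(N-1)\epsilon .
\]
This contradicts~\eqref{eq:near} at $X'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual} and of~\eqref{eq:holder}]
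Apply Proposition~\ref{prop:main} with $j=1$ and $\theta=0$. Conditions (a)--(c) are
immediate. If $r=0$, then $D(Y)=0$ and (d) holds. Otherwise, any $W$ as in (d) has
$F(W)>F(Y)+\xi\ge\delta(r)$, so $D(W)>r\ge D(Y)$. This proves the displayed bound.

For~\eqref{eq:holder}, let $r<r'$ and $X\in\X_{r'}$. The eigenvalues of $X$ are at
most $M(\rho)$, and $\kappa(x)\ge(x-1)^2/(2\max\{1,x\})$. So
$\|X-I\|_F^2\le2M(\rho)r'$. By convexity, $I+(r/r')(X-I)\in\X_r$. Its distance from
$X$ is at most $(1-r/r')\sqrt{2M(\rho)r'}\le\sqrt{2M(\rho)(r'-r)}$. Finally, $F$ is
$T$-Lipschitz because $\|G(z_1)-G(z)\|_F\le T$ for all $z$.

In particular, $\delta(\cdot)$ is continuous. The radius in the tempered policy
therefore satisfies $r=0$ or $\delta(r)=\alpha\delta$. For $\alpha=1/C_1(\rho)$, both
terms in the maximum equal $C_1(\rho)$ by~\eqref{eq:C}.
\end{proof}

For Remark~\ref{rem:ellipsoid}, let $D$ be the quadratic function that defines the
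ellipsoid and vanishes at its center. In the proof of Lemma~\ref{lem:chord}, we then
have $E(t)=t^2E(1)$. The lemma holds with $L=1$ and $M\equiv1$, and the proof of
Proposition~\ref{prop:main} is unchanged.

\begin{proof}[Proof of Theorem~\ref{thm:fleet}]
Each round that does not return divides $R(z)$ by at least $C$. Since $\Z$ is
finite, this proves termination and the bound on the number of rounds. If the loop
ends with $R(z)=0$, there is nothing more to prove. Otherwise, consider the round
that returns. If $\theta\le\Rs$, then $R(z)=C\theta\le C\Rs$. If $\theta>\Rs$, let
$X_i$ attain $\Delta_i$. Proposition~\ref{prop:main} applies with $\alpha=1/C$ and
$\xi=0$, and gives $\theta<R(z')\le\max\{\theta,C\Rs\}$. So $R(z')\le C\Rs$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{lemma}[Hiding a good path]\label{lem:gadget}
Let $y_1,\dots,y_j$ and finitely many $\psi_k$ be linear forms in $X$. Suppose that
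some convex combination of the $\psi_k$ vanishes identically. Put $\Psi=\max_k\psi_k$
and $\Omega=\{X\in\X_\rho:y_1,\dots,y_j\ge0\}$. Suppose that $\Psi<b_0$ on $\Omega$,
and that for each $k$ there is a point of $\X_\rho$ at which $y_1,\dots,y_j>0$ and
$\Psi-\psi_k>b_1$. Then there is an instance with $\Rs<b_0$ in which every supported
path has $R(z)>b_1$. If some $y_i(I)<0$, an assigned path is nominally shortest.
\end{lemma}

\begin{proof}
Give the assigned paths the times $\ell_i=\Lambda y_i$, for a large $\Lambda$. Add a
path with time $-\psi_k$ for each $k$, and a path $z_\circ$ with time
$\ell_\circ=\zeta\tr X$. Here $\zeta>0$ is so small that $\ell_\circ+\Psi<b_0$ on
$\Omega$. Since $\Psi\ge0$ everywhere, $z_\circ$ is not supported, and
$h=\min\{\ell_1,\dots,\ell_j,-\Psi\}$.

The compact set $\{X\in\X_\rho:\ell_\circ+\Psi\ge b_0\}$ is disjoint from $\Omega$. On
this set $\min_iy_i$ is negative and bounded away from zero, so $F=0$ there for large
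$\Lambda$. At every other point of $\X_\rho$, either $F=0$ or
$\ell_\circ-h=\ell_\circ+\Psi<b_0$. Hence $R(z_\circ)<b_0$.

At the point given for $k$, we have $-\psi_k-h\ge\Psi-\psi_k>b_1$. We also have
$F\ge\Lambda\min_iy_i>b_1$ there for large $\Lambda$. So path $k$ has residual regret
above $b_1$, and so does each assigned path. The last claim holds for large
$\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $s=\Phi_j-1$, so that $s=j+1/s$. With $w,u,b,\beta$ as in
Appendix~\ref{app:model} and a small $\gamma>0$, define the linear forms
\[
x=\frac b\gamma,\qquad y_0=\frac{2\beta(\beta w-u)}{\gamma^2},\qquad
y_i=\frac{X_{i+2,i+2}-w}{\gamma^2}\quad(1\le i<j),\qquad y_j=w-\sum_{i=0}^{j-1}y_i ,
\]
\[
\psi_i=w-(s+1)y_i\quad(0\le i\le j),\qquad
\psi_\pm=w-\frac{s^2y_0\pm2sx+w}{s+1}.
\]
Some convex combination of the $\psi_k$ vanishes, because
\[
\sum_{i=1}^j\psi_i=\frac{s+1}{s}(sy_0-w),\qquad
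\psi_++\psi_-=-\frac{2s}{s+1}(sy_0-w).
\]

We first bound $\Psi$ on $\Omega$. By~\eqref{eq:cone}, on $\X_\rho$ we have $y_0\ge0$
and $b^2\le2\beta w(\beta w-u)$, that is, $x^2\le wy_0$. Hence
$s^2y_0\pm2sx+w\ge0$, and $\Psi\le w$ on $\Omega$. On $\Omega$ we also have $y_0\le w$,
so $u/w\ge\beta-\gamma^2/(2\beta)$. By~\eqref{eq:cone}, $\Psi\le1+o(1)$ uniformly on
$\Omega$ as $\gamma\to0$.

Next, fix values $(x,y_0,\dots,y_j)$ with all $y_i>0$, $\sum_{i=0}^jy_i=1$, and
$x^2<y_0$. Take the matrix that has $w=1$ and these values, and whose remaining
entries agree with $I$. For small $\gamma$ it is positive definite, with divergence
\[
-\log\bigl(e^{-\rho}+\gamma^2(y_0-x^2)+O(\gamma^4)\bigr)+O(\gamma^4)<\rho .
\]
Such values can be chosen arbitrarily close to each of the following points.
\begin{itemize}[leftmargin=7mm]
\item The point with $y_i=1$ and all other coordinates zero, for $0\le i\le j$.
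There $\psi_i=-s$, and $\psi_k=1$ for the other indices $k\in\{0,\dots,j\}$.
\item The point with $x=\pm1$, $y_0=1$, and all other coordinates zero. There
$\psi_\pm=-s$ and $\psi_1=1$.
\end{itemize}
So, for any $b_0>1$ and $b_1<s+1=\Phi_j$, Lemma~\ref{lem:gadget} applies once $\gamma$
is small. Choose $b_1/b_0\ge c$. Finally, $y_j(I)=1-2\beta^2/\gamma^2<0$.

(ii) Let $d\ge4$, and take $y_i=X_{11}-(1+\gamma)X_{22}$ for all $i$, so that
$y_i(I)<0$. Let $\bar x$ be the average of $X_{33},\dots,X_{dd}$, and put
$\psi_k=\bar x-X_{kk}$ for $3\le k\le d$. These forms sum to zero. Hadamard's and
Jensen's inequalities give $(d-2)\kappa(\bar x)\le D(X)$. Hence
$\Psi<\bar x\le M(\rho/(d-2))$ on $\X_\rho$, and this bound tends to $1$ as
$d\to\infty$.

For each $k$, modify $I$ by setting $X_{11}=1+2\gamma$ and
$X_{kk}=M(\rho-\kappa(1+2\gamma))$. This point lies in $\X_\rho$ and has
$y_i=\gamma>0$. There $\Psi-\psi_k=X_{kk}-1$, which tends to $M(\rho)-1$ as
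$\gamma\to0$. Lemma~\ref{lem:gadget} completes the proof.
\end{proof}

\section{Technical Proofs for Section~\ref{sec:local}}

Throughout, $j=1$, $C=C_1(\rho)$, and $B=C/(C-1)$. Note that $F=\max_za_z$.

\begin{proof}[Proof of Lemma~\ref{lem:center}]
The maximum in~\eqref{eq:center} is positive. Where $a_z>0$ and $q>0$, the logarithm
of the objective is strictly concave. So the center $Y$ is the unique point of that
region with
\begin{equation}\label{eq:foc}
\frac{H}{a_z(Y)}+(C-1)\frac{\nabla q(Y)}{q(Y)}=0 .
\end{equation}
Since $\nabla q(Y)=Y^{-1}-I$, this says that $Y=Y(t)$ with
$t=q(Y)/((C-1)a_z(Y))$. Along the curve $Y(t)\succ0$, the derivative of $a_z$ is
$\tr(HYHY)>0$, and that of $q$ is $-t\tr(HYHY)<0$. The stated function is therefore
strictly decreasing wherever $q\ge0$.
\end{proof}

\begin{lemma}[Comparison at a center]\label{lem:compare}
Let $Y$ be the center of $z$, and suppose that $\tau=a_z(Y)\ge2\Rs$. For
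$X\in\X_\rho$, put
\[
\mu=\max\{0,-a_z(X)/\tau\},\qquad N=C+\max\{\mu,\ 2(C-1)\Rs/\tau\}.
\]
Then every path $y\in\Z$ satisfies
\begin{equation}\label{eq:compare}
\ell_y(X)-\ell_\star(X)\le N\bigl(\ell_y(Y)-h(Y)\bigr)+(N-1)\Rs .
\end{equation}
Moreover, $a_z\le C\tau$ on $\X_\rho$, whether or not $\tau\ge2\Rs$.
\end{lemma}

\begin{proof}
Let $p$ and $L$ be as in Lemma~\ref{lem:chord}. Pairing~\eqref{eq:foc} with $X-Y$
gives $a_z(X)/\tau+(C-1)p=C$. Since $p\ge0$, we get $a_z(X)\le C\tau$. We also get
$p\le B(1+\mu/C)$. By Lemma~\ref{lem:chord}(i), \eqref{eq:scale}, and~\eqref{eq:C},
\[
p+L\le\bigl(B+M(\rho B)\bigr)(1+\mu/C)=C+\mu\le N .
\]
Take any $N'>N$. Then $X'=X^{[N']}$ lies in $\X_\rho$. By~\eqref{eq:affine},
\[
(N'-1)a_z(X')\ge(N'-C)\tau\ge(N'-C)\Rs+(N'-C)\tau/2>(N'-1)\Rs .
\]
So $F(X')>\Rs$, and~\eqref{eq:key} gives $\ell_\star(X')-\ell_y(X')\le\Rs$. Apply
\eqref{eq:affine} to $\ell_y-\ell_\star$ and use $\ell_\star(Y)\ge h(Y)$. This proves
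\eqref{eq:compare} with $N'$ in place of $N$. Now let $N'\downarrow N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{Iteration count.} Each new path has $a_{z'}(Y)\ge a_z(Y)>0$, so its center is
defined. Each iteration that does not return has $\Pi(z')>(1+\eta)\Pi(z)$, and always
$\Pi(z)\le\delta\le M(\rho)T$. For the initial path, consider $(1-t)\hat X+tI$ with
$t=\hat\delta/(2(\hat\delta+T))$. There $q\ge t\rho$ and
$a_z\ge(1-t)\hat\delta-tT=\hat\delta/2\ge tT$. So initially $\Pi(z)\ge Tt^C$. The number
of iterations is at most $1+\log(M(\rho)t^{-C})/\log(1+\eta)$. Since $M(\rho)\le C$,
this has the stated order.

\emph{An invariant.} Assume $\Rs\le\hat\delta/(4C)$. We claim that every iterate
satisfies $a_z(\hat X)\ge\hat\delta/2$. Initially $a_z(\hat X)=\hat\delta$. If the claim
holds for $z$, then the last statement of Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:tau}
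\tau\ge\hat\delta/(2C)\ge2\Rs .
\end{equation}
At $X=\hat X$ we have $\mu=0$ and $N\le2C-1$. Apply~\eqref{eq:compare} with $y=z'$, and
then~\eqref{eq:key}, which holds because $F(\hat X)>\Rs$. This gives
$\ell_{z'}(\hat X)-h(\hat X)\le(2C-1)\Rs\le\hat\delta/2$, so the claim holds for $z'$.

\emph{Regret at termination.} Consider the last iteration, in which
$\ell_z(Y)-h(Y)\le\eta\tau$. It suffices to treat scenarios $X\in\X_\rho$ with
$F(X)>C\Rs$. For such $X$, \eqref{eq:key} and~\eqref{eq:compare} with $y=z'$ give
\[
\ell_{z'}(X)-h(X)\le N\Rs .
\]
It remains to bound $N$. If $N-C=2(C-1)\Rs/\tau$, then $N-C\le4C^2\Rs/\hat\delta$
by~\eqref{eq:tau}. Otherwise $N=C+\mu$ with $\mu>0$, and
$\ell_z(X)=\ell_1(X)+\mu\tau$. By~\eqref{eq:key},
$\ell_1(X)-\ell_\star(X)>(C-1)\Rs$. So~\eqref{eq:compare} with $y=z$ gives
\[
(C-1)\Rs+\mu\tau<(C+\mu)\eta\tau+(C+\mu-1)\Rs .
\]
That is, $\mu(\tau-\eta\tau-\Rs)<C\eta\tau$. Since $\eta\le1/4$ and $\Rs\le\tau/2$, we
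obtain $\mu<4C\eta$. In both cases
$N\le C(1+4\max\{\eta,C\Rs/\hat\delta\})\le2C$, as claimed.

\emph{The unconditional bound.} If $\Rs\le\hat\delta/(4C)$, it follows from the bound
just proved, since $\delta\ge\hat\delta$. Otherwise,
$R(z')\le\delta<4C(\delta/\hat\delta)\Rs$.
\end{proof}

\end{document}
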